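\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Sharp Thresholds and Subsampling in Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many high-dimensional models, the probability of finding the true set of variables jumps from near 0 to near 1 at a critical sample size. We give a criterion for such a sharp threshold that does not require its location to be known. Suppose that the data are i.i.d., that each candidate set specifies one distribution, and that either likelihood ratios are uniformly bounded or the model is Gaussian linear with bounded signal-to-noise ratio. Then the threshold is sharp if and only if recovery needs an order of magnitude more observations than separating the two closest candidates. Within these classes, every problem that is symmetric in the variables, with fewer than half of them relevant, has a sharp threshold. Our main tool is a lower-tail counterpart of the inequality behind stability selection, and it also applies to algorithms. Assume that observations can be imitated up to a bounded density ratio and that pairs of candidates can be compared on few observations. Then any method with a fixed positive success probability can be raised to any fixed success probability below 1, using $1+\varepsilon$ times as many observations and polynomially many runs.
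\end{abstract}

\section{Introduction}

When the probability of exact variable selection is plotted against sample size, the curve often resembles a step. Proofs of this usually locate the step, by matching upper and lower bounds for a particular model or method \citep{wainwright09,scarlett17,reeves19}. With correlated covariates or a general link function, the location may be out of reach. One would still like to know whether there is a step.

A related question concerns methods. \citet{mb10} showed that rerunning the Lasso under random perturbations gives consistent selection for designs on which the Lasso itself fails, and they expected gains of this kind to be more general. Suppose that an arbitrary method finds the true set from $m$ observations with probability $0.01$. The classical remedy is to repeat it on disjoint samples and validate the results \citep{haussler91}. Reaching probability $0.99$ in this way takes more than $450m$ observations. A sharp threshold suggests that $1.01m$ could be enough.

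We obtain three results for independent and identically distributed data.

First, we characterise sharp thresholds in two classes of problems: those with uniformly bounded likelihood ratios, and Gaussian linear models with arbitrary covariance and bounded signal-to-noise ratio. If each candidate set specifies one distribution, the only obstruction is a single pair of candidates that are about as hard to separate as the whole problem is to solve (Theorem~\ref{th:sharp}). Symmetry among the $p$ variables excludes this obstruction as $p\to\infty$, for every sparsity $1\le s<p/2$ (Corollary~\ref{co:sym}).

Second, with bounded likelihood ratios the price of high confidence is additive. This holds with nuisance parameters as well. Beyond a factor $1+\varepsilon$, one pays only for comparing two candidates reliably (Theorem~\ref{th:price}).

Third, a similar statement holds for a given method, at polynomial cost (Theorem~\ref{th:alg} and Corollary~\ref{co:alg}). It requires a distribution that we can simulate and that dominates the true one up to a polynomial factor. It also requires that two candidates can be compared, with polynomially small error, on $o(m)$ observations. For schemes that treat the method as a black box, the degree of the polynomial has the optimal order (Theorem~\ref{th:lower}).

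Stability selection rests on the fact that a rare outcome is seldom frequent among subsamples. We use the opposite fact. If no single observation has too much influence, an outcome of moderate probability is seldom very rare among subsamples. The bound does not depend on the dimension, and with uniformly bounded influence it does not depend on the sample size.

\subsection{Preliminaries and examples}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ with distribution $P$ from a family $\cP$. Each $P$ has a true set $S=S(P)\subseteq\{1,\ldots,p\}$, and at least two different true sets occur. Procedures and tests may be randomised.

\begin{definition}[Sample sizes]
For $0<\eta<1$, let $n_\eta$ be the smallest sample size at which some procedure has $P(\hat S=S)\ge\eta$ for all $P\in\cP$. Put $n_*=n_{3/4}$, assumed finite. A sequence of problems has a sharp threshold if $n_\eta/n_*\to1$ for every fixed $\eta\in(0,1)$.

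Let $N_t$ be the smallest sample size at which any two sets $A\ne A'$ have a test that picks $S(P)$ with probability at least $1-e^{-t}$ whenever $S(P)\in\{A,A'\}$.
\end{definition}

We call a problem \emph{simple} if each possible true set $S$ belongs to just one distribution $P_S$. With densities $f_S$, the separation of a simple problem is
\[
h=\min_{S\ne S'}\Big\{-\log\int\sqrt{f_Sf_{S'}}\Big\}.
\]
The usual Hellinger bounds for testing two distributions give
\begin{equation}\label{twopoint}
N_t\le 1+t/h,\qquad n_{1-\delta}\ge\frac{\log\{1/(4\delta)\}}{2h}.
\end{equation}
Thus about $1/h$ observations separate the two closest candidates. We work with two classes of examples.

\begin{assum}[Bounded likelihood ratios]\label{as:lr}
There is a $\Lambda\ge1$ such that $P\le\Lambda P'$, as measures, for all $P,P'\in\cP$.
\end{assum}

This covers every model for a binary response in which the law of the covariates is fixed and both class probabilities are at least $1/\Lambda$. Examples are logistic regression with a bounded linear predictor, noisy group testing with independently drawn pools, and any Boolean function of the relevant covariates observed with label noise. The dependence among covariates is unrestricted.

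\begin{assum}[Gaussian linear model]\label{as:lin}
An observation is a pair $(X,Y)$ with $Y=X^T\beta+\sigma\xi$, where $X\sim\mathcal N_p(0,\Sigma)$ and $\xi\sim\mathcal N(0,1)$ are independent, and $S$ is the support of $\beta$. All members of $\cP$ share $\Sigma$ and $\sigma>0$, and all satisfy $\beta^T\Sigma\beta\le R^2\sigma^2$.
\end{assum}

Throughout, $\eta\in(0,1)$ is the success probability we start from, $\delta\in(0,1)$ is the error probability we aim for, and
\[
\ell=\log\{33/(\eta\delta)\}.
\]

\subsection{Outline}

Section~\ref{sec:small} contains the inequality for selection probabilities and the additive bound on sample sizes. Section~\ref{sec:sharp} treats sharp thresholds, and Section~\ref{sec:cons} shows how to improve a given method. Earlier work is compared with each result as it appears. A discussion follows in Section~\ref{sec:disc}, and the proofs are in the Appendix.

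\section{Small selection probabilities}\label{sec:small}

\subsection{A lower bound}

Let $\varphi$ be a measurable function from finite unordered samples, including the empty one, to $[0,1]$. We think of $\varphi(y)$ as the probability that a randomised procedure returns the true set when given the sample $y$. We write $(y,z)$ for $y$ enlarged by an observation $z$.

\begin{definition}[Selection probability]
Let $0<\kappa<1$, and let $I$ contain each of $1,\ldots,n$ independently with probability $1-\kappa$. The selection probability is $\hPi=E^*\{\varphi(Z_I)\}$, where $E^*$ averages over $I$ with the data held fixed.
\end{definition}

For half-samples and $\theta=E(\hPi)$, Lemmas 1 and 2 of \citet{mb10} give $P(\hPi\ge\pi)\le\theta^2/(2\pi-1)$ when $\pi>1/2$. The same argument gives $P(\hPi\le\tau)\le(1-\theta)^2/(1-2\tau)$ when $\tau<1/2$; see \citet{shah13}, and \citet{beinrucker16} for smaller subsamples. The latter bound does not vanish as $\tau\to0$, and in general it cannot. If success requires a rare kind of observation which the data happen to lack, every subsample fails. A limit on the influence of one observation removes this difficulty.

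\begin{theorem}[Lower tail]\label{th:tail}
Suppose that, for some $\Lambda\ge1$ and $\zeta\ge0$ and for every sample $y$,
\begin{equation}\label{infl}
\int\{\varphi(y,z)-\Lambda\varphi(y)\}_+\,dP(z)\le\zeta\Lambda\varphi(y).
\end{equation}
Put $r=\kappa/\{2(1+\log\Lambda)\}$ and assume $E(\hPi)>0$. Then, for all $\tau>0$,
\begin{equation}\label{tail}
P(\hPi\le\tau)\;\le\;\frac{e^{n\zeta}\,\tau^r}{E\{\varphi(Z_I)^r\}}\;\le\;\frac{e^{n\zeta}\,\tau^r}{E(\hPi)}.
\end{equation}
\end{theorem}

We use (\ref{infl}) in two ways. If adding an observation never multiplies $\varphi$ by more than $\Lambda$, it holds with $\zeta=0$. If adding a random observation multiplies $\varphi$ by at most $b\ge1$ on average, it holds with $\Lambda=bn$ and $\zeta=1/n$.

\paragraph{Relation to other work.}
Theorem~\ref{th:tail} is a reverse hypercontractive inequality in the sense of \citet{borell82}, and the passage from one observation to $n$ in its proof is the standard tensorisation argument. On general sample spaces, such inequalities are known when observations are replaced by fresh ones from $P$ \citep{mossel13}. A statistician cannot carry out that operation. For deletions, \citet{nair17} treat uniform binary data. Condition (\ref{infl}) allows deletions on an arbitrary sample space.

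\subsection{The price of confidence}

At most $1/\tau$ sets can be returned with selection probability above $\tau$. By Theorem~\ref{th:tail}, stability selection of whole sets, with a very low cutoff, therefore gives a short list that is likely to contain $S$. Pairwise tests on fresh data can then identify it.

Under Assumption~\ref{as:lr} there is always a good procedure with bounded influence, namely a draw from the posterior distribution. Its selection probabilities are a subsampled version of the bagged posterior of \citet{buhlmann14}.

\begin{theorem}[Additive price of confidence]\label{th:price}
Let Assumption~\ref{as:lr} hold. For integers $n>m\ge\max(1,n_\eta)$ and $\kappa=1-m/n$,
\[
n_{1-\delta}\le n+N_t,\qquad t=4(1+\log\Lambda)\,\ell/\kappa .
\]
\end{theorem}

The problem need not be simple, and $t$ depends neither on $p$ nor on the number of candidate sets.

\section{Sharp thresholds}\label{sec:sharp}

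\subsection{A necessary and sufficient condition}

The product $hn_*$ compares the difficulty of the whole problem with that of its hardest pair.

\begin{theorem}[Sharp thresholds]\label{th:sharp}
Consider a sequence of simple problems that all satisfy Assumption~\ref{as:lr} with the same $\Lambda$, or all satisfy Assumption~\ref{as:lin} with the same $R$. The threshold is sharp if and only if $hn_*\to\infty$.

Moreover, every simple problem satisfying Assumption~\ref{as:lr} has, for all $\eta,\delta\in(0,1)$,
\begin{equation}\label{window}
\sqrt{n_{1-\delta}}\;\le\;\sqrt{n_\eta}+3\sqrt{(1+\log\Lambda)\,\ell/h}.
\end{equation}
\end{theorem}

\begin{remark}
For a simple problem under Assumption~\ref{as:lr} and $\delta\le1/8$, (\ref{twopoint}) and (\ref{window}) show that $n_{1-\delta}$ equals $n_*+h^{-1}\log(1/\delta)$ up to factors depending only on $\Lambda$. Inequality (\ref{window}) can also be read as a lower bound on $n_\eta$. When $hn_*$ is large, a lower bound on the sample size for reliable recovery then applies, nearly unchanged, to recovery with small probability.
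\end{remark}

\begin{remark}\label{re:comp}
For problems that are not simple, Assumption~\ref{as:lr} with fixed $\Lambda$ gives a sharp threshold whenever $n_*/N_{\log4}\to\infty$. This allows unknown coefficients. We do not claim a converse in this case.
\end{remark}

\subsection{Symmetric problems}

Call a simple problem \emph{symmetric} if the possible true sets are all sets of a given size $s$, with $1\le s<p/2$, and if each permutation $\omega$ of the covariates turns $P_S$ into $P_{\omega(S)}$. This plays the part that exchangeability plays in the error bound of \citet{mb10}. In a symmetric problem, a hardest pair has many copies, and this forces $hn_*$ to be large.

\begin{corollary}\label{co:sym}
Every sequence of symmetric problems with $p\to\infty$ that satisfies Assumption~\ref{as:lr} with fixed $\Lambda$, or Assumption~\ref{as:lin} with fixed $R$, has a sharp threshold. Under Assumption~\ref{as:lr} and for $p\ge128$,
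\[
\Big|\sqrt{n_\eta/n_*}-1\Big|\;\le\;9(1+\log\Lambda)\Big(\frac{\log[132/\{\eta(1-\eta)\}]}{\log p}\Big)^{1/2}.
\]
\end{corollary}

The order $(\log p)^{-1/2}$ cannot be improved. Let $s=1$, let the covariates be independent fair bits, and let $Y$ be the relevant covariate flipped with probability $1/4$. Selection is then the decoding of a random code on a binary symmetric channel. The normal approximation for that channel \citep{polyanskiy10} gives a transition of relative width of order $(\log p)^{-1/2}$.

\subsection{Example: rare decisive observations}\label{sec:example}

Some control of single observations is necessary. Consider noiseless group testing with one relevant variable. Each observation consists of a pool of variables and the indicator that it contains the relevant one. The pool is a uniformly random subset with probability $w$, and a uniformly random singleton otherwise. Let $pw\to\infty$ with $pw=o(\log p)$. The problem is symmetric and $h\ge w/2$.

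Among $\lfloor cp\rfloor$ observations, the relevant variable is tested on its own with probability tending to $1-e^{-c}$. If it is not, a positive fraction of all variables have not been tested on their own either. The $o(\log p)$ large pools leave $p^{1-o(1)}$ of them compatible with the data, all equally likely. Hence $n_\eta/p\to-\log(1-\eta)$. The threshold is not sharp, although $hn_*\to\infty$.

\paragraph{Relation to other work.}
Theorem~\ref{th:sharp} and Corollary~\ref{co:sym} parallel the theorems of \citet{friedgut99} and \citet{friedgut96} on monotone properties of random graphs. Those theorems do not apply here, since another noisy observation can turn a correct selection into a wrong one. \citet{mossel23} characterise sharp thresholds for recovering planted subgraphs.

The closest results known to us are those of \citet{tillich00,tillich04}. They prove that codes with large minimum distance have a sharp decoding threshold in the noise level, on binary and Gaussian channels. Our $hn_*$ corresponds to the minimum distance, but the threshold is in the sample size and the model is general.

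Converting a small success probability into a list that almost surely contains the answer is the blowing-up method of \citet{ahlswede76a} and \citet{ahlswede76b}. \citet{liu20} sharpened that method by reverse hypercontractivity. These arguments lose a factor exponential in $\sqrt n$ or more, and would need $hn_*\gg\sqrt{n_*}$ here. In variable selection with weak signals, $hn_*$ is typically only of order $\log p$.

\section{Consistent variable selection}\label{sec:cons}

\subsection{Subsampling with pseudo-observations}

The posterior distribution may be impossible to compute. We now start from an arbitrary base procedure that takes $m$ observations, and we limit the influence of single observations by a small amount of extra randomness.

Suppose that we can simulate a distribution $\mu$ with $P\le L\mu$. For a binary response and a known covariate distribution, we can draw the covariates and toss a coin for the response, so that $L=2$. Noiseless models are allowed. Smoothing with a dominating measure in place of the unknown $P$ is an idea also used by \citet{liu20}.

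\vspace{0.3cm}
\noindent\fbox{\parbox{0.95\textwidth}{
Subsampling with pseudo-observations, given $n>m$ observations and a separate validation sample.
\begin{enumerate}
\item Repeat independently $M$ times:
\begin{enumerate}
\item Draw $K$ with $P(K=k)=2^{-k-1}$ for $k\ge0$, and simulate $\min(K,m)$ pseudo-observations from $\mu$.
\item Complete them to a sample of size $m$ by drawing without replacement from the $n$ observations.
\item Run the base procedure on this sample, in random order.
\end{enumerate}
\item Test the distinct outputs against each other on the validation sample. Return the set that wins all of its tests, if there is one.
\end{enumerate}}}
\vspace{0.3cm}

On average a run contains at most one pseudo-observation, however large $m$ is.

\begin{theorem}[Improving any method]\label{th:alg}
Let $P\le L\mu$, and suppose that the base procedure returns $S$ with probability at least $\eta$ on $m$ observations from $P$. Put
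\[
\kappa=1-m/n,\qquad t=4\log(2eLn)\,\ell/\kappa,\qquad M=\lfloor\delta e^t/3\rfloor .
\]
Then $S$ is among the outputs of Step 1 with probability at least $1-2\delta/3$. If each test involving $S$ has error probability at most $e^{-t}$, the final output is $S$ with probability at least $1-\delta$.
\end{theorem}

The base procedure is assumed to work only for the distribution at hand.

\begin{corollary}\label{co:alg}
Fix $\eta,\delta,\varepsilon\in(0,1)$. Consider a sequence of problems and base procedures with success probability at least $\eta$ on $m\to\infty$ observations. Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item The problems are simple, $P\le L\mu$, and $\log(Lm)=o(mh)$.
\item Assumption~\ref{as:lin} holds with known $\Sigma,\sigma,R$ and $s=|S|$, all of which may vary, and with unknown coefficients. Moreover, $s=o(m)$ and $\log L=o(m\Delta)$, where
\[
L=4m(1+R),\qquad \Delta=\min\Big\{1,\ \phi\min_{k\in S}\beta_k^2/\sigma^2\Big\},
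\]
and $\phi$ is the smallest eigenvalue of any principal submatrix of $\Sigma$ of size at most $2s$.
\end{enumerate}
Then, for large $m$, the true set is found with probability at least $1-\delta$ from at most $(1+\varepsilon)m$ observations in total. The number of runs is at most $(Lm)^{C\ell/\varepsilon}$ for an absolute constant $C$. The tests compare likelihoods in case (a) and residual sums of squares in case (b).
\end{corollary}

If $L$ is polynomially bounded and the base procedure, the simulation and the tests take polynomial time, then so does the whole scheme. In that case, polynomial-time methods have the same first-order sample size at every fixed success probability, wherever that sample size lies. Letting $\delta$ and $\varepsilon$ tend to 0 slowly gives consistent selection from $(1+o(1))m$ observations, with a slightly superpolynomial number of runs.

\begin{remark}
The factor $\log n$ in $t$ cannot be replaced by $o(\log n)$, even with unlimited computation. In Section~\ref{sec:example} we have $L=2$ and $N_t\le1+2t/w$, and $pw$ can be any diverging sequence that is $o(\log p)$. Such an improvement would make one of those thresholds sharp.
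\end{remark}

\subsection{Computational requirements}

The degree of the polynomial in Corollary~\ref{co:alg} is large, but its order is unavoidable. By a \emph{black-box scheme} we mean one that accesses the base procedure only by running it on samples of size $m$. These samples may be arbitrary and may be chosen adaptively.

\begin{theorem}[Number of runs]\label{th:lower}
There is a constant $c>0$ with the following property. Fix $\eta,\delta\le1/100$. For all sufficiently small $\varepsilon$, and then all sufficiently large $m$, there is a simple problem with $h\ge1/4$ and a distribution $\mu$ with $P\le2\mu$ for all $P\in\cP$, for which the following holds.

Suppose that a black-box scheme uses at most $(1+\varepsilon)m$ observations, and that it succeeds with probability at least $1-\delta$ for every $P\in\cP$ and every base procedure with success probability at least $\eta$ under that $P$. Then it needs at least $m^{c\ell/\varepsilon}$ runs in the worst case.
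\end{theorem}

\section{Discussion}\label{sec:disc}

Large selection probabilities give error control. Small ones carry information too, because they confine the true set to a short list. For simple problems with bounded likelihood ratios, or Gaussian linear ones with bounded signal, a list of bounded length reduces the question of a sharp threshold to a comparison with the hardest pair of candidates. With pseudo-observations and inexpensive tests, the same reasoning applies to an arbitrary method.

The results have limits. They do not locate the threshold, and they concern random designs. Our characterisation for the linear model requires that the support determines the coefficients. The algorithmic result needs a distribution $\mu$ that can be simulated, and it excludes the regime in which $mh$ is of order $\log m$. The guaranteed number of runs is far too large for practice, so Theorem~\ref{th:alg} should be read as a statement about what polynomial-time methods can achieve.

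\section{Appendix}

\subsection{Proof of Theorem~\ref{th:tail}}

\begin{lemma}\label{le:one}
With $r$ as in Theorem~\ref{th:tail}, for all $a\ge0$,
\[
F(a):=\{\kappa+(1-\kappa)a\}^{-r}+\kappa+(1-\kappa)a^r\;\le\;2+(a/\Lambda-1)_+ .
\]
\end{lemma}

\noindent\emph{Proof.} By continuity we may assume $B=\log\Lambda>0$. The derivative $F'(e^x)$ has the sign of
\[
D(x)=(1+r)\log\{\kappa+(1-\kappa)e^x\}-(1-r)x .
\]
This function is convex and $D(0)=0$. We have $\log\{\kappa+(1-\kappa)e^B\}\le B-\kappa(1-e^{-B})$ and $1-e^{-B}\ge B/(1+B)$. Hence
\[
D(B)\le2rB-\kappa B/(1+B)=0 .
\]
By convexity, $D\ge0$ on $(-\infty,0]$ and $D\le0$ on $[0,B]$. Thus $F\le F(1)=2$ on $[0,\Lambda]$. For $a>\Lambda$ we have $F'(a)\le r\Lambda^{r-1}\le1/\Lambda$, because $r\le1/2$ and $rB\le1/2$. \hfill$\Box$

\medskip
Let $\varphi$ satisfy (\ref{infl}) and be bounded above and below by positive constants. We show by induction on $n$ that
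\begin{equation}\label{reverse}
E(\hPi^{-r})\,E\{\varphi(Z_I)^r\}\le e^{n\zeta}.
\end{equation}
For $n=1$, put $a=\varphi(Z_1)/\varphi(\emptyset)$. The left side is $uv$, where $u=E[\{\kappa+(1-\kappa)a\}^{-r}]$ and $v=\kappa+(1-\kappa)E(a^r)$. By Lemma~\ref{le:one}, $uv\le e^{u+v-2}\le e^\zeta$. Only the case $y=\emptyset$ of (\ref{infl}) was used.

For $n>1$, let $V$ be the sample $(Z_1)$ if $1\in I$ and the empty sample otherwise. Put $Z'=(Z_2,\ldots,Z_n)$ and
\[
\psi(v,Z')=E^*\{\varphi(v,Z_{I\setminus\{1\}})\},\qquad G=\psi^r,\qquad H(v)=\big[E\{G(v,Z')^{-1}\}\big]^{-1}.
\]
For fixed $Z'$, Jensen's inequality shows that $\psi(\cdot,Z')$ satisfies (\ref{infl}) at $y=\emptyset$. The case $n=1$ gives
\[
E(\hPi^{-r}\mid Z')\le e^\zeta/E_V\{G(V,Z')\}.
\]
By the Cauchy--Schwarz inequality, $1/E_V(G)\le E_V(H^2/G)/\{E_V(H)\}^2$. Averaging over $Z'$ yields $E(\hPi^{-r})\le e^\zeta/E_V(H)$. For each $v$, the function $\varphi(v,\cdot)$ satisfies (\ref{infl}). The induction hypothesis therefore gives $E_V(H)\ge e^{-(n-1)\zeta}E\{\varphi(Z_I)^r\}$, and (\ref{reverse}) follows.

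For general $\varphi$ and $c>0$, the function $\varphi+c$ also satisfies (\ref{infl}). Apply (\ref{reverse}) and Markov's inequality to it, and let $c\to0$. This gives the first bound in (\ref{tail}). The second follows from $\varphi^r\ge\varphi$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:price}}

All priors below are finitely supported on $\cP$.

\begin{lemma}\label{le:list}
Suppose that, for every prior, $n$ observations yield a list of at most $M$ sets that contains $S$ with average probability at least $1-2\delta/3$. If $Me^{-t}\le\delta/3$, then $n_{1-\delta}\le n+N_t$. Here $\cP$ is assumed to be dominated by a $\sigma$-finite measure.
\end{lemma}

\noindent\emph{Proof.} Apply the pairwise tests to $N_t$ fresh observations. If $S$ is on the list, it wins all of its tests with probability at least $1-Me^{-t}$. So every prior admits a procedure with average success probability at least $1-\delta$. There are finitely many possible outputs, so the randomised procedures form a convex set that is compact in the weak$^*$ topology. Each success probability is affine and continuous on this set. The minimax theorem \citep{sion58} gives one procedure that succeeds with probability at least $1-\delta$ for all $P$. \hfill$\Box$

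\begin{lemma}\label{le:post}
Suppose that a procedure succeeds with probability at least $\eta$ for every $P$. Fix a prior, and form the posterior from the data that the procedure sees. For all $P$ outside a set of prior mass at most $\delta/3$, the posterior probability of $S(P)$ is at least $\eta\delta/6$ with $P$-probability at least $\eta/2$.
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal E$ be the event that the procedure is correct although its output has posterior probability below $\eta\delta/6$. Conditioning on the data and the output shows that $\mathcal E$ has average probability at most $\eta\delta/6$. By Markov's inequality, $P(\mathcal E)\le\eta/2$ outside a set of prior mass at most $\delta/3$. \hfill$\Box$

\medskip
To prove Theorem~\ref{th:price}, fix a prior. For the distributions in its support, choose positive densities whose ratios are at most $\Lambda$ everywhere. Let $\varphi_A(y)$ be the posterior probability of the set $A$ given $y$, and let $\hPi_A=E^*\{\varphi_A(Z_I)\}$. For a set of positive prior probability, $\varphi_A(y,z)/\varphi_A(y)$ is a ratio of two mixtures of these densities at $z$. It is at most $\Lambda$, so (\ref{infl}) holds with $\zeta=0$.

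The size of $I$ is binomial with integer mean $m$. Its median is then $m$ \citep{kaas80}, so $P(|I|\ge m)\ge1/2$. Hence some procedure based on $Z_I$ succeeds with probability at least $\eta/2$ for all $P$. Put $u=\eta\delta/12$. By Lemma~\ref{le:post}, outside a set of prior mass at most $\delta/3$,
\[
E\{\varphi_S(Z_I)^r\}\ge u^r\eta/4 .
\]
For such $P$ and $\tau=u^{1+1/r}$, Theorem~\ref{th:tail} gives $P(\hPi_S\le\tau)\le4u/\eta=\delta/3$.

The $\hPi_A$ sum to 1, so the list $\{A:\hPi_A>\tau\}$ has at most $1/\tau\le e^{(1+1/r)\ell}$ members. Since $t=2\ell/r\ge(2+1/r)\ell$ and $e^{-\ell}\le\delta/3$, Lemma~\ref{le:list} applies. \hfill$\Box$

\subsection{The Gaussian linear model}

Likelihood ratios are unbounded under Assumption~\ref{as:lin}. We replace Theorem~\ref{th:tail} by a variance argument, which also gives a list of bounded length but with weaker constants. Bounding a variance by a derivative is a familiar route to thresholds; \citet{reeves24} use it for posterior quantities in decoding.

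\begin{lemma}\label{le:bern}
Under Assumption~\ref{as:lin}, let $f$ be the density of $P$, let $\bar f$ be a finite mixture of densities from $\cP$, and put $D=\log(f/\bar f)$. Then $E_P(D^2)\le B\,E_P(D)$, where $B=25(1+4R^2)^2$.
\end{lemma}

\noindent\emph{Proof.} Take $\sigma=1$ and put $v=1+4R^2$. Let $\beta$ belong to $P$, and let $a(X)$ and $b(X)$ be the mixture averages over $\beta'$ of $X^T(\beta'-\beta)$ and of its square. Put $a_0=E(a^2)$ and $b_0=E(b)$. Minkowski's inequality gives $E(b^2)\le3b_0^2$. With $U=Y-X^T\beta$, Jensen's inequality gives $D\le b/2-aU$, so
\[
E_P(D_+^2)\le a_0+3b_0^2/4 .
\]
Let $H^2=\int(f^{1/2}-\bar f^{1/2})^2$, which is at most $E_P(D)$. For any function $g$, the Cauchy--Schwarz inequality gives
\[
\Big\{\int g(\bar f-f)\Big\}^2\le2H^2\int g^2(f+\bar f).
\]
Under every member of $\cP$, the variables $U$ and $a(X)$ are centred Gaussian with variances at most $v$ and $a_0$. The choice $g=U^2$ gives $b_0^2\le12v^2H^2$. The choice $g=aU$ gives $a_0^2\le12va_0H^2$. Hence $E_P(D_+^2)\le21v^2H^2$. Finally, $D_-\le2|(\bar f/f)^{1/2}-1|$ implies $E_P(D_-^2)\le4H^2$. \hfill$\Box$

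\begin{lemma}\label{le:gauss}
Consider a simple problem under Assumption~\ref{as:lin}. If $n>m\ge\max(1,n_\eta)$ and $1-m/n\ge\kappa>0$, then $n_{1-\delta}\le n+N_t$ for some $t$ depending only on $R,\eta,\delta$ and $\kappa$.
\end{lemma}

\noindent\emph{Proof.} Fix a prior and a distribution $P$ in its support. Let $G_k\ge0$ be minus the logarithm of the posterior probability of $P$ after $k$ observations, and put $g_k=E_P(G_k)$. Then $G_{k-1}-G_k=\log(f/\bar f)(Z_k)$, where $\bar f$ is the predictive density. By Lemma~\ref{le:bern},
\[
E_P\{(G_{k-1}-G_k)^2\}\le B(g_{k-1}-g_k),
\]
and in particular $0\le g_{k-1}-g_k\le B$.

The Efron--Stein inequality states that $\mathrm{Var}(G)\le\sum_iE\{(G-G^{(i)})^2\}$ whenever $G^{(i)}$ does not depend on the $i$th of the independent variables \citep[Theorem 3.1]{boucheron13}. Leaving out one observation at a time gives
\begin{equation}\label{es}
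\mathrm{Var}_P(G_k)\le kB(g_{k-1}-g_k).
\end{equation}

Let $P$ lie outside the exceptional set of Lemma~\ref{le:post}, applied at sample size $m$, and put $c=\log\{12/(\eta\delta)\}$. Then $P(G_m\le c-\log2)\ge\eta/2$. Under $P$, the sequence $e^{G_k}$ is a martingale. Markov's inequality therefore gives $P(G_k\le c)\ge\eta/4$ for all $k\ge m$.

Put $x_k=g_k-c$ and suppose that $x_n\ge B$. For $m<k\le n$ we then have $x_k\ge B$ and $x_{k-1}\le2x_k$. By (\ref{es}),
\[
\eta x_k^2/4\le nB(x_{k-1}-x_k),\qquad\mbox{so that}\qquad\frac1{x_k}-\frac1{x_{k-1}}\ge\frac{\eta}{8nB}.
\]
Summing over $k$ yields $x_n\le8B/(\kappa\eta)$. This also holds if $x_n<B$. Thus $g_n\le g:=c+8B/(\kappa\eta)$, and $P(G_n>3g/\delta)\le\delta/3$. Apply Lemma~\ref{le:list} to the list of sets with posterior probability at least $e^{-3g/\delta}$, taking $t=3g/\delta+\log(3/\delta)$. \hfill$\Box$

\subsection{Proofs of Theorem~\ref{th:sharp} and Corollary~\ref{co:sym}}

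Suppose that $hn_*\le c$ along a subsequence. For $\delta=e^{-4c}/4$, (\ref{twopoint}) gives $n_{1-\delta}\ge2n_*$ along it, so the threshold is not sharp.

Suppose now that $hn_*\to\infty$. Under Assumption~\ref{as:lr}, $h\le(\log\Lambda)/2$. Under Assumption~\ref{as:lin}, two distributions have Hellinger affinity $(1+d/4)^{-1/2}$ and Kullback--Leibler divergence $d/2$, where
\begin{equation}\label{dist}
d=(\beta-\beta')^T\Sigma(\beta-\beta')/\sigma^2\le4R^2 .
\end{equation}
So $h$ is bounded in both cases, and $n_*\to\infty$. Fix $\kappa\in(0,1)$ and $\eta\le3/4\le1-\delta$. Apply Theorem~\ref{th:price} or Lemma~\ref{le:gauss} with $m=\max(1,n_\eta)$ and $n=\lceil m/(1-\kappa)\rceil$. For a fixed $t$, and using (\ref{twopoint}), we obtain
\[
n_\eta\le n_*\le n_{1-\delta}\le\frac{n_\eta+1}{1-\kappa}+1+N_t=\frac{n_\eta}{1-\kappa}+o(n_*).
\]
As $\kappa$ is arbitrary, the threshold is sharp. The same display proves Remark~\ref{re:comp}, because majority voting and Hoeffding's inequality give $N_t\le(8t+2)N_{\log4}$.

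For (\ref{window}), put $A=4(1+\log\Lambda)\ell/h$, so that $A\ge8\ell>27$. Take $m=\max(1,n_\eta)$ and $n=m+\lceil\sqrt{Am}\rceil$ in Theorem~\ref{th:price}. Then $1/\kappa\le1+\sqrt{m/A}$, and
\[
n_{1-\delta}\le n+1+A/\kappa\le(\sqrt m+\sqrt A)^2+2 .
\]
Hence $\sqrt{n_{1-\delta}}\le\sqrt{n_\eta}+\sqrt A+1+\sqrt2\le\sqrt{n_\eta}+\frac32\sqrt A$, which is (\ref{window}). \hfill$\Box$

\medskip
For Corollary~\ref{co:sym}, let the pair $S,S'$ attain $h$, and put $j=|S\setminus S'|$. By symmetry, all $\binom sj\binom{p-s}j>p/2$ sets $S''$ with $|S\setminus S''|=j$ have affinity $e^{-h}$ with $S$. Each of them satisfies $\mathrm{KL}(P_{S''}\|P_S)\le bh$ for a constant $b$. Under Assumption~\ref{as:lin}, (\ref{dist}) allows $b=4(1+R^2)$. Under Assumption~\ref{as:lr}, we may take $b=4(1+\log\Lambda)$. This follows from
\[
\mathrm{KL}(f\|f')\le(2+\log\Lambda)\int(\sqrt f-\sqrt{f'})^2\qquad\mbox{if }f\le\Lambda f',
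\]
which is Lemma 5 of \citet{birge98}.

Fano's inequality, applied to these sets, gives $\frac34\log(p/2)\le bhn_*+\log2$. For $p\ge128$ it follows that $hn_*\ge(\log p)/(2b)$, so Theorem~\ref{th:sharp} gives a sharp threshold. For the explicit bound, divide (\ref{window}) by $\sqrt{n_*}$. Use it with the pair $(\eta,1/4)$ in place of $(\eta,\delta)$ if $\eta\le3/4$, and with $(3/4,1-\eta)$ otherwise. \hfill$\Box$

\subsection{Proofs of Theorem~\ref{th:alg} and Corollary~\ref{co:alg}}

Let $g(y)$ be the probability that the base procedure returns $S$ on $m$ members of $y$, drawn without replacement in random order. Put $g(y)=0$ if $y$ has fewer than $m$ members. With $W_1,W_2,\ldots$ i.i.d.\ from $\mu$, define
\[
\varphi(y)=\sum_{k\ge0}2^{-k-1}E\{g(y,W_1,\ldots,W_k)\}.
\]
Since $P\le L\mu$,
\[
\int\varphi(y,z)\,dP(z)\le L\sum_{k\ge0}2^{-k-1}E\{g(y,W_1,\ldots,W_{k+1})\}\le2L\varphi(y).
\]
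So (\ref{infl}) holds with $\Lambda=2Ln$ and $\zeta=1/n$, and then $t=2\ell/r$. From $\varphi\ge g/2$ and $P(|I|\ge m)\ge1/2$ we get $E(\hPi)\ge\eta/4$. For $\tau=e^{-\ell/r}$, Theorem~\ref{th:tail} gives
\[
P(\hPi\le\tau)\le4e^{1-\ell}/\eta\le\delta/3 .
\]

Given the data, let $g_j$ be the success probability of a run with exactly $j$ pseudo-observations, for $0\le j\le m$. In the experiment that defines $\hPi$, exactly $j$ of the $m$ points drawn are pseudo-observations with probability at most $P(K\ge j)=2^{-j}$. In that event, the other points form a uniformly random subsample. Thus $\hPi\le\sum_j2^{-j}g_j$. One run of Step 1 succeeds with conditional probability at least $\sum_j2^{-j-1}g_j\ge\hPi/2$.

Since $t\ge(2+1/r)\ell$, we have $M\ge10e^\ell/\tau$. If $\hPi>\tau$, all runs fail with conditional probability at most $\exp(-5e^\ell)\le\delta/3$. This proves the first claim. The second follows from $Me^{-t}\le\delta/3$. \hfill$\Box$

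\medskip
For Corollary~\ref{co:alg}, take $n=m+\lceil\varepsilon m/2\rceil\le2m$ and a validation sample of size $N=\lfloor\varepsilon m/2\rfloor-1$. Then $\kappa\ge\varepsilon/3$, which gives the bound on the number of runs. In case (a), likelihood ratio tests have error probability at most $e^{-Nh}$, and $t=o(Nh)$.

In case (b), let $P'$ be $P$ conditioned on $|Y|\le T$, where $T=\sigma n(1+R)$. By Chebyshev's inequality, $P$ and $P'$ are within $n^{-2}$ in total variation. Let $\mu$ draw $X\sim\mathcal N_p(0,\Sigma)$ and, independently, $Y$ uniformly on $[-T,T]$. Then $P'\le2n(1+R)\mu\le L\mu$. For large $m$, the base procedure returns $S$ with probability at least $\eta/2$ under $P'$. The first claim of Theorem~\ref{th:alg} treats $S$ only as a fixed output, so it applies to $P'$ with $\eta/2$ in place of $\eta$. Under $P$, the list therefore contains $S$ with probability at least $1-2\delta/3-1/n$.

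Discard outputs whose size is not $s$, and compare the others by their residual sums of squares. Let $\mathbf X$ and $\boldsymbol\xi$ be the design and noise of the validation sample, and let $H_A$ project onto the columns in $A$. Fix $A\ne S$ of size $s$, and put $j=|S\setminus A|$ and $\nu=N-s$. If $A$ fits at least as well as $S$, then
\[
\|\mathbf X\beta-H_A\mathbf X\beta\|_2\le\sigma\|(H_{A\cup S}-H_A)\boldsymbol\xi\|_2+\sigma\|(H_{A\cup S}-H_S)\boldsymbol\xi\|_2 .
\]
The square of the left side is a $\chi^2_\nu$ variable multiplied by $\mathrm{Var}(X^T\beta\mid X_A)\ge j\Delta\sigma^2$. The square of each norm on the right is chi-squared with at most $j$ degrees of freedom. We use $P(\chi_\nu^2\le\nu/2)\le e^{-\nu/16}$ and $P(\chi^2_j\ge x)\le2^{j/2}e^{-x/4}$. Once $\nu\Delta\ge23$, the error probability of the comparison is at most
\[
P(\chi^2_\nu\le\nu/2)+2P(\chi^2_j\ge j\nu\Delta/8)\le3e^{-\nu\Delta/64}.
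\]
As $\log M=o(\nu\Delta)$, the total error of Step 2 tends to 0. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:lower}}

Let $\Phi$ be the standard normal distribution function. Put $z_1=\Phi^{-1}(1-2\eta)$, $z_2=\Phi^{-1}(1-4\delta)$ and $z=z_1+z_2$. Then $z^2\ge c'\ell$ for an absolute constant $c'>0$. Define
\[
\lambda=z^2/(4\varepsilon^2),\quad j=\lceil\lambda+z_1\sqrt\lambda\rceil,\quad k=\lfloor z^2/(4\varepsilon)\rfloor,\quad w=\lambda/m,\quad n=\lfloor(1+\varepsilon)m\rfloor .
\]
We have $j-k=(1+\varepsilon)\lambda-z_2\sqrt\lambda+O(1)$. Use the Poisson approximation as $m\to\infty$ and the normal approximation as $\varepsilon\to0$. For small $\varepsilon$ and large $m$, they give
\begin{equation}\label{bin}
P\{\mathrm{Bin}(m,w)\ge j\}>\eta,\qquad P\{\mathrm{Bin}(n,w)\le j-k\}\ge3\delta .
\end{equation}

Keep $m$ fixed and let $p$ be large. Choose a binary linear code $\mathcal C$ of length $p$ and dimension $\lfloor p/10\rfloor$, with minimum distance at least $p/4$ and dual distance greater than $n+m$. A random linear code has both properties with probability tending to 1, by a union bound. Any $n+m$ coordinates of a uniformly random codeword are then independent fair bits.

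Identify codewords with sets $S$. Under $P_S$, let $X$ be uniform on $\{1,\ldots,p\}$ and $Y=1\{X\in S\}$. Then $h\ge\log(4/3)>1/4$, and $P_S\le2\mu$ for the uniform distribution $\mu$ on pairs $(X,Y)$.

Draw $S$ uniformly from $\mathcal C$. Independently, let $W$ contain each of $1,\ldots,p$ with probability $w$. Call a sample \emph{accepted} if all of its responses agree with $S$ and its covariates include at least $j$ distinct points of $W$. The base procedure returns $S$ on accepted samples and $\emptyset$ otherwise. By (\ref{bin}), its success probability is at least $\eta$, except for sets $W$ of total probability $o(1)$ as $p\to\infty$. The scheme must therefore have average error probability at most $\delta+o(1)$.

Let the scheme make at most $M$ runs. Consider the execution in which every run is answered by $\emptyset$. Its queries and its output depend only on the data and on the scheme's own randomness. That output equals $S$ with probability at most $2^n/|\mathcal C|=o(1)$. If none of these queries is accepted, the true execution is identical to this one.

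Let $\mathcal F$ be the event that the data contain at most $j-k$ distinct points of $W$. By (\ref{bin}), $P(\mathcal F)\ge3\delta$. Condition on the data, on the scheme's randomness and on which observed points lie in $W$. Suppose that a query contains $J$ distinct points that were not observed. On $\mathcal F$, it is accepted only if their $J$ responses are all correct and at least $k$ of them lie in $W$. This has conditional probability at most $2^{-J}\binom Jkw^k\le w^k$. Hence
\[
3\delta(1-Mw^k)_+\le\delta+o(1),
\]
where the remainder does not depend on the scheme. For $p$ large enough, $M\ge\frac12(m/\lambda)^k$. For large $m$ this exceeds $m^{k/2}$, and $k/2\ge c'\ell/(16\varepsilon)$ for small $\varepsilon$. \hfill$\Box$

\end{document}
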